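# THE MEMORY COST OF SPEED IN STOCHASTIC SEARCHING ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite automaton must locate a point in an interval of length $N$ from left/right answers, each independently correct with a fixed probability $p\in(1/2,1)$. Oommen's random walk uses $N+1$ states and has long-run mean error at most $D=1/(4p-2)$. Its search time, the worst-case expected time to come within $D$ of the point, is at most $N/(2p-1)$. We determine how many states are needed to be faster under the same error guarantee. For deterministic automata, large $N$ and $C\ln N\le T\le (N-\sqrt N)/(2p-1)$, the least number of states that achieves search time $T$ is

$$N+\Theta\!\left(\frac{N\ln T}{T}\right),$$

with constants depending on $p$. The lower bound follows from a rigidity theorem: an equally accurate deterministic automaton with $N+s$ states, $s\ge1$, obeys Oommen's rule at all but $O(s)$ of them. For $T\le N/8$ the formula also holds for randomized automata whose nonzero transition probabilities are bounded below by a constant. For unrestricted randomization we prove the weaker lower bound $N+\Omega(N/T^2)-O(1)$.

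## I. INTRODUCTION

Imagine a robot that looks for a point on a line. At each step it names a position, and an Environment tells it, not always truthfully, on which side of that position the point lies. This is the Stochastic Point Location Problem of Oommen [1]. His solution divides the interval into $N$ equal steps and moves one step in the suggested direction. The robot remembers only its position, but it needs time proportional to $N$ to cross the interval. The paper [1] closes by asking about schemes whose jumps have unequal sizes.

Many faster schemes are now known. They include hierarchical searching [2], adaptive step searching [3] and Bayesian schemes [4]. In the closely related problem of noisy binary search, logarithmic time is attained by updating a posterior distribution [5] or by a backtracking walk on a tree [6]. All of these remember more than a position. The tree walks, for example, use a constant multiple of $N$ states when implemented as automata. Such results leave open whether any extra memory is necessary.

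In this paper we show that it is, and we find how much. We hold the error guarantee at the value achieved by Oommen's walk. A deterministic automaton then needs:

- $\Theta(\ln N)$ extra states to halve the search time;
- $\Theta(\sqrt N\ln N)$ extra states for search time $\sqrt N$;
- $\Theta(N\ln\ln N/\ln N)$ extra states for search time $C\ln N$.

Thus the speed of the original scheme cannot be improved even by a constant factor with $o(\ln N)$ extra states. On the other hand, logarithmic time is possible with only $(1+o(1))N$ states.

Lower bounds for learning with finite memory go back to Hellman and Cover [7], who bounded how far the stationary distributions under two hypotheses can differ. Leighton and Rivest [8] brought the Markov chain tree theorem to the subject. We borrow both ideas. Comparing neighbouring distributions through bounded ratios is also familiar from the optimality of geometric noise in differential privacy [9]. The survey [10] notes how little is known about complete trade-offs between memory and time, and we know of no published one for point location.

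Our main new step is an analysis of near-equality. Each state can shift the stationary mean of the estimate by at most one unit. We show that if nearly all states come close to this limit, then nearly all of them are arranged as Oommen's walk. The matching scheme joins overlapping copies of that walk by the tree walk of [6], an idea also used in [2].

## II. THE STOCHASTIC POINT LOCATION PROBLEM WITH BOUNDED MEMORY

We rescale the unit interval by $N$, so that the unknown point is $\lambda\in(0,N]$. Fix $p\in(1/2,1)$ and put

$$q=1-p,\qquad \gamma=p-q,\qquad r=p/q,\qquad D=1/(2\gamma).$$

An *automaton* has $M$ states and two time-invariant stochastic matrices $P^+$ and $P^-$. Each state $u$ has a real *query* $x_u$ and a real *estimate* $y_u$. In state $u$ the Environment answers $+$ with probability $p$ if $x_u<\lambda$, and with probability $q$ otherwise, independently of the past. The next state is drawn from $P^+(u,\cdot)$ or $P^-(u,\cdot)$ accordingly. The design may depend on $p$ and $N$. Queries and estimates outside $[0,N]$ can be moved to the nearer endpoint without changing the answers or increasing the error.

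The automaton is *$\beta$-bounded* if every nonzero entry of $P^\pm$ is at least $\beta>0$. It is *deterministic* if it is $1$-bounded. We use two measures of performance.

* The automaton is *accurate* if, for every $\lambda$ and every initial state, the long-run average of $E|y-\lambda|$ is at most $D$.
* Its *search time* is the supremum, over $\lambda$ and the initial state, of the expected number of steps until $|y-\lambda|\le D$.

Allowing every initial state accounts for a point that may have moved. We call

$$\sigma=M-N+2D+1$$

the *surplus*. Positive constants $c,C$ depend only on $p$, and on $\beta$ and $\eta$ where these occur. They may change from line to line.

If a mechanism queries its estimate $y$ and moves to $y'=y\pm h$ as advised, then

$$E\big[(y'-\lambda)^2-(y-\lambda)^2\big]=h^2-2\gamma h|y-\lambda|=-2\gamma h\big(|y-\lambda|-hD\big).\tag{1}$$

Oommen's walk has $h=1$ and states $0,\dots,N$. A move blocked at an endpoint only decreases the left side of (1), so summing over time shows that the walk is accurate. It drifts towards $\lambda$ at rate at least $\gamma$, and $D>1/2$, so its search time is at most $N/\gamma$.

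Our first result says that there is essentially no other way to be accurate with so few states.

**Theorem I**

Every accurate automaton has $\sigma\ge1$. If it is $\beta$-bounded and $\eta>0$, its states can be numbered so that all but $C\sigma$ of the states $u$ have the following properties:

(i) on $+$ the automaton moves only to $u$ or $u+1$, and $P^+(u,u+1)>0$;

(ii) on $-$ it moves only to $u$ or $u-1$, and $P^-(u,u-1)>0$;

(iii) $|y_{u+1}-y_u-1|\le\eta$.

For a deterministic automaton, (i) and (ii) are exactly Oommen's rule.

**Proof :**

The graph of possible transitions does not depend on $\lambda$. A closed communicating class is itself an accurate automaton, with no larger surplus or search time. Once its surplus is shown to be at least 1, fewer than $\sigma$ states lie outside it. Here and in Section III we may therefore assume irreducibility.

Steps 1–4 do not use $\beta$-boundedness.

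*Step 1: Splitting the stationary distribution.*

Number the states so that $x_1\le\dots\le x_M$. For $0\le i\le M$, let $P_i$ be the chain in which states $1,\dots,i$ receive $+$ with probability $p$ and the others with probability $q$. Let $\pi_i$ be its stationary distribution. The point $\lambda$ produces $P_i$ with $i=\#\{u:x_u<\lambda\}$, and we say that $\lambda$ *realizes* $i$. Let $P_i^{v,\pm}$ be $P_i$ with row $v$ replaced by $P^\pm(v,\cdot)$.

We use the Markov chain tree theorem [8,11]. For a stochastic matrix $P$, let $W_P(u)$ be the sum, over spanning trees directed towards $u$, of the product of the transition probabilities along their edges. Then $W_PP=W_P$, and $W_P>0$ if $P$ is irreducible. The identity extends to reducible $P$ by continuity.

Let $a$ be the probability that $v$ receives $+$ in $P_i$, and let $Z_i=\sum_uW_{P_i}(u)$. Define

$$\mu_i^{v,+}=aW_{P_i^{v,+}}/Z_i,\qquad \mu_i^{v,-}=(1-a)W_{P_i^{v,-}}/Z_i .$$

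A tree uses at most one entry of row $v$, so $\pi_i=\mu_i^{v,+}+\mu_i^{v,-}$. Moreover:

(a) $\mu_i^{v,\pm}$ is invariant for $P_i^{v,\pm}$. A state to which it gives positive mass is reachable from every state in that chain.

(b) $\mu_i^{v,\pm}(v)\ge q\,\pi_i(v)$.

(c) $\mu_j^{v,\pm}\le r^{2|i-j|}\mu_i^{v,\pm}$. Also, the ratios $\pi_j(u)/\pi_i(u)$ for different $u$ are within a factor $r^{2|i-j|}$ of one another.

(d) $\pi_i$ is proportional to $r\mu_{i-1}^{i,+}+r^{-1}\mu_{i-1}^{i,-}$.

Property (a) follows from the tree formula. Property (b) holds because trees rooted at $v$ do not use row $v$. Passing from $i-1$ to $i$ multiplies each numerator above, and hence also the normalizing sum, by a factor in $[1/r,r]$. This gives (c). For $v=i$ the factors for the two numerators are exactly $r$ and $1/r$, which gives (d).

*Step 2: A chain of distributions.*

Put $f_i(z)=\sum_u\pi_i(u)|y_u-z|$ and $J_i=\{z\in\mathbb R:f_i(z)\le D\}$. If $\lambda$ realizes $i$, accuracy gives $\lambda\in J_i$. The set $J_i$ is then a closed interval, all of whose points are within $D$ of the mean estimate under $\pi_i$.

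The realized indices, taken in increasing order, have three properties: the first interval contains $0$, consecutive intervals meet, and the last contains $N$. Choose a shortest increasing sequence $i_0<\dots<i_K$ of realized indices with these properties. Write $I_k=J_{i_k}=[s_k,t_k]$, and add $I_{-1}=\{0\}$ and $I_{K+1}=\{N\}$.

By minimality, nonconsecutive intervals are disjoint. So for $1\le k\le K+1$ the connected set $I_{-1}\cup\dots\cup I_{k-2}$ lies to the left of the connected set $I_k\cup\dots\cup I_{K+1}$. For $1\le k\le K$ it follows that

$$s_{k-1}\le t_{k-2}<s_k\le t_{k-1}<s_{k+1}\le t_k .$$

The function $f_{i_k}-f_{i_{k-1}}$ is thus nonnegative at $s_k$ and nonpositive at $t_{k-1}$. Hence there are points $0<z_1<\dots<z_K<N$ with

$$f_{i_{k-1}}(z_k)=f_{i_k}(z_k)\le D .$$

*Link* $k$ consists of the $n_k=i_k-i_{k-1}$ states $i_{k-1}+1,\dots,i_k$. Let $m_k$ be the mean estimate under $\pi_{i_k}$, and define the *deficit* $d_k=n_k-(m_k-m_{k-1})$. Since $m_0\le D$ and $m_K\ge N-D$,

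$$\Big(M-\sum_kn_k\Big)+\sum_kd_k\le\sigma-1.\tag{2}$$

*Step 3: The deficit of a link.*

Let $G$ and $H$ be the means of $(y-z_k)_+$ and $(z_k-y)_+$ under $\pi_{i_{k-1}}$. Define $G',H'$ likewise under $\pi_{i_k}$. The sums $G+H$ and $G'+H'$ have a common value $D'\le D$.

If $G$ or $H$ vanishes, so does its primed counterpart, and $m_k=m_{k-1}$. Otherwise put

$$\alpha=\tfrac12\ln(G/H),\qquad \alpha'=\tfrac12\ln(G'/H'),\qquad \theta=\alpha'-\alpha.$$

By (c), $\theta\le n_k\ln r$. Since $m_{k-1}-z_k=D'\tanh\alpha$ and $m_k-z_k=D'\tanh\alpha'$,

$$m_k-m_{k-1}=\frac{D'}{D}\cdot\frac{\tanh(\theta/2)}{\gamma}\cdot\frac{\cosh\theta+1}{\cosh\theta+\cosh(\alpha+\alpha')}.\tag{3}$$

The function $n\mapsto\gamma^{-1}\tanh(\frac n2\ln r)$ is concave for $n\ge0$. Its values at $0,1,2$ are $0$, $1$ and $2/(1+\gamma^2)$. Therefore $d_k\ge0$ always, and $d_k\ge\gamma^2n_k/2$ when $n_k\ge2$. In particular, (2) gives $\sigma\ge1$.

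Let $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant depending on $p$. Call link $k$ *tight* if $n_k=1$ and $d_k\le\delta$, and denote its single state by $v_k$. For such a link each factor in (3) lies in $[1-\delta,1]$. Thus

$$D'\ge(1-\delta)D,\qquad \ln r-C\delta\le\theta\le\ln r,\qquad |\alpha+\alpha'|\le C\sqrt\delta,$$

and consequently

$$z_k-m_{k-1}=\tfrac12+O(\sqrt\delta),\qquad m_k-z_k=\tfrac12+O(\sqrt\delta).\tag{4}$$

Split $G=G^++G^-$ and $H=H^++H^-$ according to the measures $\mu_{i_k-1}^{v_k,\pm}$. By (d),

$$e^{2\theta}=r^2\,\frac{1-(1-r^{-2})G^-/G}{1+(r^2-1)H^+/H}.$$

The lower bound on $\theta$ now yields

$$G^-+H^+\le C\delta.\tag{5}$$

*Step 4: Regular links.*

Let $R=\lceil6D\rceil+2$. Call link $k$ *regular* if the links $k-R,\dots,k+R$ all exist and are tight. We apply this adjective, and later ones, also to the state $v_k$. By (2) and Step 3, the number $X_0$ of states that are not regular satisfies

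$$X_0\le C\sigma/\delta.\tag{6}$$

Fix a regular $k$. For $|j-k|\le R$ abbreviate $\pi=\pi_{i_k}$ and $\nu_j^\pm=\mu_{i_k}^{v_j,\pm}$. By (4), consecutive $z_j$ in this range are at distance $1+O(\sqrt\delta)$, which lies in $[1/2,3/2]$. In particular, the points $z_k$ of distinct regular links are at least $1/2$ apart. By (5) and (c), there is a constant $C_1$ depending only on $p$ such that

$$\sum_u\nu_j^-(u)(y_u-z_j)_++\sum_u\nu_j^+(u)(z_j-y_u)_+\le C_1\delta.\tag{7}$$

By Markov's inequality, $\pi_{i_{k\pm R}}$ gives mass at least $1/2$ to estimates within $2D$ of $z_{k\pm R}$. Also $|z_{k\pm R}-z_k|\ge3D+1$. So by (c), $\pi$ gives mass at least $r^{-2R}/2$ to each of the sets

$$F^-=\{u:y_u\le z_k-1\},\qquad F^+=\{u:y_u\ge z_k+1\}.$$

Put $c_1=r^{-2R}/4$ and take $\delta_0\le c_1/C_1$. Then (7) gives

$$\nu_j^-(F^-)\ge c_1\quad(k\le j\le k+R),\qquad \nu_j^+(F^+)\ge c_1\quad(k-R\le j\le k).\tag{8}$$

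Finally, suppose that $\pi(v_k)\ge w$ and $C_1\delta\le qw/8$ for some $w>0$. Then

$$|y_{v_k}-z_k|\le \frac{C_1\delta}{qw}\le\frac18,\qquad \nu_k^\pm(v_k),\ \nu_{k+1}^-(v_k),\ \nu_{k-1}^+(v_k)\ \ge\ qw.\tag{9}$$

Indeed, (b) gives the bound on $\nu_k^\pm(v_k)$, and (7) then gives the first inequality. So $y_{v_k}$ lies between $z_{k-1}$ and $z_{k+1}$, at least $3/8$ from each. By (7), both $\nu_{k+1}^+(v_k)$ and $\nu_{k-1}^-(v_k)$ are at most $qw/3$. Subtracting these from $\pi(v_k)$ completes (9).

*Step 5: Almost all states carry substantial mass.*

Now assume $\beta$-boundedness. Set

$$b=q\beta,\qquad L=3(8R+1),\qquad w=b^L/(2L),$$

and fix a constant $\delta\le\delta_0$ with $C_1\delta\le bqw/8$. Call a regular link $k$ *anchored* if at most $L$ states have estimates in $U_k=[z_k-2R,z_k+2R]$. We claim that

$$\pi_{i_k}(v_k)\ge w\quad\text{for every anchored }k.\tag{10}$$

At least half the mass of $\pi$ has estimates within $2D$ of $z_k$. So some state $u_0$ with $|y_{u_0}-z_k|\le2D$ has $\pi(u_0)\ge1/(2L)$. Suppose that $\nu_k^+(u_0)\ge1/(4L)$. Otherwise $\nu_k^-(u_0)\ge1/(4L)$, and the argument is the mirror image.

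Take $j=k+R$. Since $z_j\ge y_{u_0}+1$, (7) gives $\nu_j^+(u_0)\le C_1\delta$, and so $\nu_j^-(u_0)\ge1/(4L)$. By (8) and (a), there is a path from $u_0$ to $F^-$ in the chain $P_{i_k}^{v_j,-}$. Let $u_0,\dots,u_n$ be a shortest one. Each of its steps has probability at least $b$, both in that chain and in $P_{i_k}$.

For $t\le\min(n,L)$, invariance gives $\nu_j^-(u_t)\ge w/2>C_1\delta$. By (7), $y_{u_t}<z_j+1\le z_k+2R$. If $n>L$, the $L+1$ distinct states $u_0,\dots,u_L$ would all have estimates in $U_k$. Hence $n\le L$.

If the path avoided $v_k$, its steps would also have probability at least $b$ in $P_{i_k}^{v_k,+}$. Then $\nu_k^+(u_n)\ge w/2$, which contradicts (7) because $u_n\in F^-$. So the path contains $v_k$, and $\pi(v_k)\ge b^L/(2L)$. This proves (10). In particular, (9) holds for anchored links.

Let $X$ be the number of states that are not anchored. By (9), each $U_k$ contains the estimates of at most $8R+1$ anchored states. If $k$ is regular but not anchored, $U_k$ therefore contains those of at least $2(8R+1)$ other states. Any estimate lies in at most $8R+1$ of the intervals $U_k$ with $k$ regular. So at most $X/2$ regular links are not anchored. This gives $X\le X_0+X/2$, and hence

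$$X\le2X_0\le C\sigma.\tag{11}$$

*Step 6: The transitions.*

Let $k$ be anchored and let $u$ be a possible successor of $v_k$. By (9) and invariance, $\nu_{k+1}^-(u)$ and $\nu_{k-1}^+(u)$ are at least $bqw$. So is $\nu_k^+(u)$ if $u$ can follow $+$, and so is $\nu_k^-(u)$ if $u$ can follow $-$. By (7),

$$y_u\in[z_k-\tfrac18,\ z_{k+1}+\tfrac18]\ \text{ after }+,\qquad y_u\in[z_{k-1}-\tfrac18,\ z_k+\tfrac18]\ \text{ after }-.\tag{12}$$

Call an anchored link $k$ *clean* if every state with estimate in $U_k$ is anchored. All but $(8R+2)X\le C\sigma$ states are clean.

For clean $k$, (9) and (12) leave only $v_k$ and $v_{k+1}$ as successors after $+$, and only $v_k$ and $v_{k-1}$ after $-$. By (8) and (a), $v_k$ is not absorbing in either chain $P_{i_k}^{v_k,\pm}$. Both neighbours are therefore reached with positive probability, and both are anchored. This proves (i) and (ii). Property (iii) follows from (4) and (9) if the constant $\delta$ is small enough in terms of $\eta$. ∎

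### II.1 Example

Take $p=3/4$, so that $r=3$ and $D=1$. Consider Oommen's walk on all the integers, which removes end effects. For $\lambda\in(0,1]$ the stationary masses are $\pi(1+j)=\pi(-j)=3^{-j-1}$ for $j\ge0$. At $z=1$ they give $(G,H)=(1/4,3/4)$.

When $\lambda$ passes $1$, only state $1$ is answered differently, and the pair becomes $(3/4,1/4)$. The ratio $G/H$ grows by the full factor $r^2=9$. Each factor in (3) equals 1, and the mean advances by exactly one unit. This is possible because every path between the two sides passes through state $1$.

## III. LOWER BOUNDS ON THE COST OF SPEED

We keep the notation of the preceding proof, with $\eta=1$. The idea is that a long jump can only be made from a state of small mass, and mass falls by at most a constant factor per transition. A long jump therefore needs a long approach through states that are not anchored.

**Theorem II**

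Let $N$ be sufficiently large in terms of $p$ and $\beta$, and let $2\le T\le N/8$. An accurate $\beta$-bounded automaton with search time at most $T$ has

$$M\ge N+c\,\frac{N\ln T}{T}.$$

**Proof :**

Put $\omega(u)=\max_k\pi_{i_k}(u)$. Every possible transition $u\to u'$ satisfies

$$\omega(u')\ge b\,\omega(u),\qquad |y_{u'}-y_u|\le\frac{2D}{b\,\omega(u)}.\tag{13}$$

To see this, choose $k$ attaining $\omega(u)$. Then $\pi_{i_k}(u')\ge b\,\omega(u)$, so both estimates are within $D/(b\,\omega(u))$ of any point of $I_k$.

Consider a path of distinct states that starts at an anchored state. Suppose that $\kappa$ of its steps leave unanchored states. By (10) and (13), each of these states has $\omega\ge wb^\kappa$. Together these steps move the estimate by at most

$$\frac{2D\kappa}{wb^{\kappa+1}}\le\Lambda^\kappa,\qquad\text{where }\Lambda=\frac{4D}{wb^2}.$$

By (12), every other step moves it by at most 2.

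Start at any anchored state $u$, and let $\lambda$ be whichever of $1$ and $N$ is farther from $y_u$. Some path of at most $T$ steps brings the estimate within $D$ of $\lambda$. Since $(N-1)/2-D>3T$, this path leaves $[y_u-3T,\,y_u+3T]$. Erase its loops and stop it at its first exit. Then $3T<2T+\Lambda^\kappa$. So more than $\ln T/\ln\Lambda$ unanchored states have estimates within $3T$ of $y_u$.

Anchored estimates are at least $1/4$ apart, so each unanchored state is counted for at most $24T+1$ choices of $u$. Thus

$$(24T+1)X\ge(M-X)\ln T/\ln\Lambda .$$

With (11) and $M\ge N-2D$, this gives $\sigma\ge cN\ln T/T$. The right side tends to infinity with $N$, uniformly in $T$, and so absorbs the term $2D+1$ in $\sigma$. ∎

The next result applies at the slow end of the range and gives the exact leading term of the time.

**Theorem III**

An accurate deterministic automaton has search time at least $(N-e^{C\sigma})/\gamma$.

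**Proof :**

If no state is anchored, then $N\le C\sigma$ by (11) and there is nothing to prove. Otherwise irreducibility, (10) and (13) give $\omega\ge wb^X$ everywhere. Every jump of the estimate is then at most $J=2D/(wb^{X+1})\le e^{C\sigma}$.

Call a clean link *deep* if its estimate is more than $J$ from the estimate of every state that is not clean. Anchored estimates increase with $k$ and are at least $1/4$ apart. So all but $e^{C\sigma}$ states are deep, and the deep links form at most $e^{C\sigma}$ maximal runs of consecutive indices.

Put $a_k=1-r^{-t}$ if $k$ is the $t$-th link of such a run, and $a_k=0$ if $k$ is not deep. Then $\sum_ka_k\ge N-e^{C\sigma}$. Let $\varphi(u)$ be the sum of $a_k$ over the deep links with $y_{v_k}<y_u$.

A step from a state that is not clean leaves $\varphi$ unchanged. A step from a clean state $v_k$ goes to $v_{k\pm1}$, and its expected increment is at most $pa_k-qa_{k-1}\le\gamma$.

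Take $\lambda=N$ and start at a state of least estimate, where $\varphi=0$. At most $4D+2$ anchored estimates are as large as $N-D$. So when the estimate first comes within $D$ of $N$, we have $\varphi\ge\sum_ka_k-(4D+2)$. Optional stopping gives the result, after enlarging $C$. ∎

Arbitrarily small transition probabilities invalidate Step 5. The bound on the search time provides a partial substitute.

**Theorem IV**

Every accurate automaton with search time at most $T$, where $T\ge1$, has $\sigma\ge cN/T^2$. No restriction is placed on its transition probabilities.

**Proof :**

We use Steps 1–4 with $\delta=c_2/T$, where $c_2$ is a small constant. Let $k$ be regular, and let $\lambda$ realize $i=i_{k+R}$. Both $\lambda$ and $z_{k+R}$ lie in $J_i$, so $\lambda-D\ge z_{k+R}-3D\ge z_k+1$.

From any state, the chain $P_i$ therefore reaches $S=F^+\cup\{v_k\}$ within $2T$ steps with probability at least $1/2$. So does $P_i^{v_k,-}$, which differs from it only at $v_k$. Start the latter chain from its invariant measure $\mu=\mu_i^{v_k,-}$. A union bound gives

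$$\tfrac12\sum_u\mu(u)\le(2T+1)\,\mu(S).$$

By (c), (7) and (8), it follows that $\pi_{i_k}(v_k)+C_1\delta\ge r^{-4R}c_1/(12T)$. For small $c_2$, the hypotheses of (9) thus hold with $w=r^{-4R}c_1/(24T)$.

Let $y'$ be the estimate after one step of $P_{i_k}$ from $v_k$. Invariance, (7) and (9) show that $(y'-z_{k+1})_+$ and $(z_{k-1}-y')_+$ each have mean at most $1/8$. Hence $E|y'-y_{v_k}|\le2$. Changing $\lambda$ multiplies transition probabilities by at most $r$. So for every $\lambda$, the mean jump from a regular state is at most $2r$.

We may assume $(N-1)/2-D>3rT$, since otherwise the claim follows from $\sigma\ge1$. Suppose that all states with estimates within $3rT$ of that of some regular state $u$ were regular. Start at $u$, with $\lambda$ the farther of $1$ and $N$. The estimate must leave this window, which takes expected time at least $3rT/(2r)>T$. This is impossible.

So every regular estimate is within $3rT$ of the estimate of a state that is not regular. By (9), regular estimates are at least $1/4$ apart. Thus $M-X_0\le(24rT+1)X_0$. By (6), $M\le C\sigma T^2$, and the claim follows from $N\le M+2D$. ∎

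## IV. A MATCHING SCHEME

We now describe a deterministic scheme in which, as in [1], each state queries its own estimate. Let $B=N/2^m$, where $m\ge1$ and $B$ exceeds a sufficiently large constant. Divide $(0,N]$ into $2^m$ *cells* $(jB,(j+1)B]$. Put

$$h=1-1/B,\qquad \ell=\lceil4\log_rB\rceil,\qquad Q=\lceil B/(2h)\rceil+\ell .$$

*Tracks.* The cell with midpoint $z$ has a *track* of states at the positions $z+th$, for integers $|t|<Q$. On the track the mechanism follows Oommen's rule. It enters at $t=0$ and leaves on reaching $t=\pm Q$. Neighbouring tracks overlap in position but have separate states.

*Tree.* The cells are the leaves of a complete binary tree, and each node represents the union of the cells below it. A *round* at a node queries the two endpoints and the midpoint of this interval $g$ times each. The odd constant $g$ is chosen so that all three majorities are correct with probability at least $15/16$.

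If the majorities place $\lambda$ outside the interval, the mechanism goes to the parent, or stays if it is at the root. Otherwise it goes to the child indicated by the midpoint or, at a leaf, enters the track. On leaving a track it begins a new round at that track's leaf.

**Theorem V**

There is a constant $C$ such that, for large $N$ and $C\ln N\le T\le N$, a suitable choice of $B$ makes this automaton accurate, with search time at most $T$ and at most $N+CN\ln T/T$ states.

**Proof :**

A track has at most $B+C\ln B$ states. A node needs fewer than $2^{3g}$ states to record its answers. Hence

$$M\le N+C(N/B)\ln B.\tag{14}$$

Fix $\lambda$, and call the leaf containing it *home*. A round with three correct majorities moves one edge towards home or, at home, enters the track. Any other round moves at most one edge, or starts a track visit that returns to the same leaf.

The point of the home track nearest to $\lambda$ is at least $\ell$ steps from both exits. On each side of it the walk drifts towards it. By the gambler's ruin estimate, a visit reaches this point with probability at least $1-r^{-\ell}\ge15/16$. Each excursion from the point exits the track with probability at most $r^{-(\ell-1)}$. A home visit therefore lasts at least $r^{\ell-1}/2\ge cB^4$ steps on average.

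*Accuracy.* Charge each step the cost $|y-\lambda|-hD$. By (1) and optional stopping, a visit to the track with midpoint $z$ has expected total cost at most $(z-\lambda)^2/(2\gamma h)$.

A node at tree distance $d$ from home lies, together with $\lambda$, in an interval of length $2^dB$. A round there, including any track visit that it starts, thus has expected cost at most $C4^dB^2$.

Give such a node the potential $4^d$, and set the potential to zero on entering the home track. Each round multiplies the potential, in expectation, by at most $\frac14+\frac4{16}=\frac12$. Starting from the home leaf, the expected sum of $4^d$ over all rounds before the next entry into the home track is therefore at most 2.

The home track is entered with probability one from every state, and successive entries divide time into renewal cycles. A cycle has expected cost at most $CB^2$ and expected length at least $cB^4$. So the long-run mean error is at most

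$$hD+C/B^2=D-D/B+C/B^2\le D.$$

*Search time.* Stop when $|y-\lambda|\le1/2$, which is less than $D$. Until it stops or exits, a walk on a track stays on one side of $\lambda$ and has drift $\gamma$. This takes at most $2Q/\gamma\le CB$ steps on average, from any position on the track.

Call a round, together with any track visit that it starts, a *stage*. At a node of height $j$, a stage has expected duration at most $CA_j$, where $A_j=1+2^{-j}B$. Give each node of height $j$ the weight $A_j$. Let $\Phi$ be the total weight of the path from the current node to home, including both ends, and set $\Phi=0$ on stopping. Then $\Phi\le2(m+1)+4B$.

A stage at height $j$ lowers $\Phi$ by at least $A_j$ with probability at least $7/8$. Otherwise it raises $\Phi$ by at most $2A_j$. Its expected decrease is thus at least $A_j/2$, and the expected total duration of the stages is at most $C(B+m)$. An initial partial stage adds at most $CB$.

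The search time is therefore at most $C_2(B+\ln N)$ for a constant $C_2\ge1$. For $T\ge2C_2\ln N$, choose $m$ so that $T/(4C_2)<B\le T/(2C_2)$, and apply (14). ∎

**Theorem VI**

For large $N$ and $C\ln N\le T\le(N-\sqrt N)/\gamma$, the least number of states of an accurate deterministic automaton with search time at most $T$ is $N+\Theta(N\ln T/T)$. For fixed $\beta$ and $C\ln N\le T\le N/8$, the same holds for $\beta$-bounded automata.

**Proof :**

For $T\le N/8$, combine Theorems II and V. In the remaining range, $N\ln T/T=\Theta(\ln N)$. Theorem III gives $e^{C\sigma}\ge\sqrt N$, which is the lower bound. Theorem V with time $N/8$ gives the upper bound. ∎

Little is lost at either end of the deterministic range. At $T=N/\gamma$, Oommen's $N+1$ states suffice. At the other end, fewer than $2^{T+1}$ states are reachable within $T$ steps from a given state. Their estimates must come within $D$ of every $\lambda$, so $T\ge\log_2N-O(1)$ whatever the memory.

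## V. CONCLUSIONS

We have considered how much faster than Oommen's walk an equally accurate automaton can be. For deterministic automata, search time $T$ costs $\Theta(N\ln T/T)$ extra states over essentially the whole range in which a speed-up is possible. Unequal jumps do help, but a nearly minimal automaton can make them at only a few states. Each stretch of length $T$ needs, on average, order $\ln T$ extra states to support them.

Two questions remain open. The first is the constant in the surplus. The second concerns automata with arbitrarily small transition probabilities, for which our bounds do not match: the least surplus lies between orders $N/T^2$ and $N\ln T/T$.
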